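\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[body={15.5cm,21cm},top=3cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\J}{\mathcal{J}}

\begin{document}
\title{Extended mean field games with terminal constraint:\\ a short proof of the Hua--Luo theorem via backward shooting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hua and Luo studied a class of extended mean field games in which a scalar state, with deterministic coefficients and no diffusion term, must vanish at the terminal time. Their main theorem states that, under monotonicity conditions, the limit of the decoupling fields of the penalized games yields an equilibrium of finite cost. We give a short, self-contained proof under the same assumptions, and correct a misprint in the formula for the control. The Hamiltonian system is solved by shooting backward along a planar ordinary differential equation. A single inequality for the shooting map treats the penalized system, the constrained system and the limit between them. Optimality then follows by expanding a square.
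\end{abstract}

\textbf{Key words}: extended mean field game, terminal constraint, shooting method, decoupling field.

\textbf{MSC-classification}: 49N80; 93E20; 34B15

\section{Introduction}

The theory of mean field games (MFGs), which goes back to Huang, Malham\'e and Caines \cite{HMC} and to Lasry and Lions \cite{LL}, describes equilibria among many small players. Its probabilistic form, presented in \cite{CD}, works with forward--backward stochastic differential equations (FBSDEs). A game is called extended if the players interact through their controls as well as their states. In liquidation models each player must also end with the position $X_T=0$, and this makes the optimal feedback singular at time $T$.

Ankirchner et al.\ \cite{AFKP} handled this singularity for a single player by penalizing $X_T$ and passing to the limit in the decoupling field of the resulting FBSDE. Fu et al.\ \cite{FGHP} solved a liquidation MFG with linear, weak interaction. Hua and Luo \cite{HL} carried the method of \cite{AFKP} over to linear-quadratic games in which the conditional means of the state and of the control enter nonlinearly. Terminal constraints were also studied recently by Campi et al.\ \cite{CDV}, under a nondegeneracy condition on the controlled volatility which excludes the model of \cite{HL}.

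This paper gives a simpler proof of the main result of Hua and Luo, \cite[Theorem 2.1]{HL}. The only earlier proof we know is theirs. It imports the solvability of the game with penalty $\frac12LX_T^2$ from \cite{HL0}, bounds the decoupling field $u^L$ by comparison with Riccati equations, and proves that $u^L$ is monotone in $L$ by differentiating an enlarged FBSDE. It then obtains convergence of the states with the help of a compactness argument, recovers the constraint from the blow-up of $u^\infty$, and passes to the limit in the values.

We replace these steps by two observations. First, the coefficients are deterministic and no noise enters the state equation. One can therefore look for a solution that is a deterministic mean plus a deterministic multiple of the centered initial position, and both parts solve planar ordinary differential equations (ODEs). Second, the terminal condition $Y_T=LX_T$ on the adjoint process can be written as $X_T=Y_T/L$, which has no singularity at $L=\infty$. We solve the ODE backward from the point $(c/L,c)$ and show that the initial position increases with $c$, at a rate bounded below uniformly in $L\in(0,\infty]$. This gives existence and convergence together. The constraint holds by construction, and the adjoint process stays finite up to time $T$, so optimality can be checked directly in the constrained problem. No result of \cite{HL} or \cite{HL0} is used.

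The ingredients are known. Shooting is classical \cite{Keller}, our sign argument is the usual one for cooperative systems \cite{Smith}, and the verification is Mangasarian's \cite{Man}. In liquidation games with linear interaction, the splitting into a mean and a centered initial position appears in \cite{FGHP}, and the reduction to ODEs for deterministic coefficients appears in \cite{FGHP,FHX}. Closest in spirit to our construction are Graewe et al.\ \cite{GHS} and Fu et al.\ \cite{FHH}, who solve deterministic games with absorption by identifying an unknown terminal value. The FBSDE and the form of its decoupling field come from \cite{HL0,HL}. Our uniqueness argument adapts the weighted product computation of \cite[Section 3.3]{HL}, a variant of the monotonicity method \cite{PW}. What we add is that one shooting estimate suffices for the whole limit analysis.

Section 2 states the problem, the assumptions and the theorem. Section 3 contains two lemmas, the proof of the theorem, and remarks comparing it with \cite{HL}.

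\medskip
\textbf{Notations and Conventions.} Fix $T>0$. A complete probability space carries two $d$-dimensional Brownian motions $W,W^0$ and an atomless $\sigma$-field $\F_0$, all three independent. Together they generate the augmented filtration $\mathbb F=(\F_t)$, and the common noise $W^0$ generates $\mathbb F^0=(\F^{W^0}_t)$. For a filtration $\mathbb G$, the spaces $L^2_{\mathbb G}$ and $S^2_{\mathbb G}$ consist of the progressively measurable processes $\theta$ with $\E\int|\theta_t|^2dt<\infty$ and $\E\sup_t|\theta_t|^2<\infty$, respectively. The space of square integrable $\F_0$-measurable variables is $L^2_{\F_0}$. We write
\[
\bar\theta_t:=\E[\theta_t\,|\,\F_t^{W^0}].
\]
For $\mathbb F$-adapted $\theta$ we also have $\bar\theta_t=\E[\theta_t\,|\,\F_T^{W^0}]$, because later increments of $W^0$ are independent of $\F_t$. Dots denote time derivatives and primes denote space derivatives. Solutions of ODEs are absolutely continuous and satisfy the equation almost everywhere. We set $1/\infty=0$.

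\section{Setting and Main result}

The data are functions $A,B,Q,R:[0,T]\to\R$ and $f,b,l,h:[0,T]\times\R\to\R$, and an initial position $\xi$. Given $\mu,\nu\in L^2_{\mathbb F^0}$, a control $\alpha\in L^2_{\mathbb F}$ has the state and cost
\begin{align}
X^\alpha_t&=\xi+\int_0^t\big(A_rX^\alpha_r+B_r\alpha_r+f(r,\nu_r)+b(r,\mu_r)\big)\,dr,\label{state}\\
\J(\alpha|\mu,\nu)&=\frac12\,\E\int_0^T\Big[Q_t\big(X_t^\alpha+l(t,\nu_t)\big)^2+R_t\big(\alpha_t+h(t,\mu_t)\big)^2\Big]dt.\label{cost}
\end{align}
Let $\mathcal A^0(0,T)$ be the set of controls for which $X_T^\alpha=0$.

\medskip\noindent
\textbf{Problem (C-MF).} Find $\alpha^*$ such that, with $\mu=\bar\alpha^*$ and $\nu=\bar X^{\alpha^*}$ held fixed, $\alpha^*$ belongs to $\mathcal A^0(0,T)$ and minimizes $\J(\cdot|\mu,\nu)$ on this set.

\medskip
As in \cite{HL}, such an $\alpha^*$ is called an optimal control for (C-MF), and its cost is written $\J(\alpha^*)$. The assumptions are also those of \cite{HL}.

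\medskip\noindent
\textbf{Assumption (H).} There are constants $K,\delta,\varepsilon_0>0$ for which the following hold.
\begin{itemize}
\item[(i)] $\xi$ is $\F_0$-measurable, bounded and nonnegative.
\item[(ii)] $A,B,Q,R$ are measurable and bounded by $K$, with $Q>0$, $A\le0$, $R\ge\delta$ and $|B|\ge\delta$.
\item[(iii)] $f,b,l,h$ are measurable and vanish on $[0,T]\times\{0\}$.
\item[(iv)] $f,b,l,h$ are $C^1$ in the space variable, with derivatives bounded by $K$, and
\[
|1+h'|\ge\varepsilon_0,\qquad f'\le0,\qquad l'\ge0,\qquad \frac{BR^{-1}(b'-Bh')}{1+h'}\ge0 .
\]
\end{itemize}

By (iv), the map $z\mapsto z+h(t,z)$ is a monotone bijection of $\R$. Its inverse $\rho(t,\cdot)$ is $C^1$, with $\rho(t,0)=0$ and $|\rho'|\le1/\varepsilon_0$. The function $\rho$ is measurable, since $\rho(t,z)\le r$ is equivalent to $(1+h(t,1))(r+h(t,r)-z)\ge0$. Put
\[
\beta_t:=B_t^2R_t^{-1},\qquad m(t,y):=\rho(t,-R_t^{-1}B_ty).
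\]
For $L\in(0,\infty]$, $s\in[0,T)$ and $\eta\in L^2_{\F_0}$, consider the conditional mean field FBSDE on $[s,T]$
\begin{equation}\label{fbsde}
\left\{\begin{aligned}
dX_t&=\big[A_tX_t-\beta_tY_t-B_th(t,m(t,\bar Y_t))+f(t,\bar X_t)+b(t,m(t,\bar Y_t))\big]dt,\\
dY_t&=-\big[A_tY_t+Q_tX_t+Q_tl(t,\bar X_t)\big]dt+Z_t\,dW_t+Z_t^0\,dW_t^0,\\
X_s&=\eta,\qquad X_T=Y_T/L .
\end{aligned}\right.
\end{equation}
A solution consists of continuous $X,Y\in S^2_{\mathbb F}$ and of $Z,Z^0\in L^2_{\mathbb F}$. For finite $L$ this is the Hamiltonian system \cite[(3.1)]{HL} of the penalized game. A \emph{decoupling field} is a function $u^L:[0,T)\times\R^2\to\R$ such that every solution, for every $(s,\eta)$, satisfies $Y_t=u^L(t,X_t,\bar X_t)$ for $t\in[s,T)$. We write $X^L,Y^L$ for the components of the solution with $(s,\eta)=(0,\xi)$.

The following is \cite[Theorem 2.1]{HL}, together with the existence of the objects to which it refers.

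\begin{theorem}\label{main}
Let assumption (H) hold. For each finite $L$, the FBSDE \eqref{fbsde} has a unique solution and a unique decoupling field $u^L$. As $L\to\infty$, $u^L$ converges pointwise on $[0,T)\times\R^2$ to a function $u^\infty$, and $X^L$ converges to a process $X^\infty$, both in $S^2_{\mathbb F}$ and a.s.\ uniformly on $[0,T]$. Define $\alpha^\infty_T:=0$ and, for $t\in[0,T)$,
\begin{equation}\label{control}
\alpha_t^\infty:=-B_tR_t^{-1}u^\infty(t,X_t^\infty,\bar X_t^\infty)-h\Big(t,\rho\big(t,-R_t^{-1}B_t\,u^\infty(t,\bar X_t^\infty,\bar X_t^\infty)\big)\Big).
\end{equation}
Then $\alpha^\infty$ is an optimal control for problem (C-MF). Its state process is $X^\infty$, with $X_T^\infty=0$, and $\J(\alpha^\infty)<\infty$.
\end{theorem}

\begin{remark}
In \cite{HL}, the term inside $\rho$ is printed with $u^\infty(t,X_t^\infty,\bar X_t^\infty)$ in place of its conditional mean $u^\infty(t,\bar X_t^\infty,\bar X_t^\infty)$. This is a misprint. The proof there treats $\alpha^\infty$ as the limit of the penalized controls $-B_tR_t^{-1}Y_t^L-h(t,m(t,\bar Y^L_t))$, and that limit is \eqref{control}. The equation for $X^\infty$ in \cite[Lemma 3.7]{HL} also has the conditional mean. The two formulas agree if $h=0$ or if $\xi$ is deterministic. In general the printed one is not admissible, as Remark \ref{example} shows.
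\end{remark}

\section{Solving problem (C-MF) via a shooting method}

Assumption (H) is in force throughout. Subsection \ref{ode} solves a deterministic boundary value problem. Subsection \ref{field} writes the solution of \eqref{fbsde} in terms of it, and subsection \ref{verif} checks optimality.

\subsection{Deterministic problem}\label{ode}

Let $g(t,y):=\beta_ty+B_th(t,m(t,y))-b(t,m(t,y))$. Then $g(t,0)=0$, the derivative $g'$ is bounded, and
\begin{equation}\label{gprime}
g'(t,y)=\beta_t+\frac{B_tR_t^{-1}(b'-B_th')}{1+h'}\big(t,m(t,y)\big)\ \ge\ \frac{\delta^2}{K}.
\end{equation}
The means in \eqref{fbsde} will solve the planar system
\begin{equation}\label{mean}
\dot\nu_t=A_t\nu_t+f(t,\nu_t)-g(t,y_t),\qquad \dot y_t=-A_ty_t-Q_t\big(\nu_t+l(t,\nu_t)\big).
\end{equation}
Its right-hand side is measurable in $t$, uniformly Lipschitz in $(\nu,y)$, and zero at the origin. By the Cauchy--Lipschitz theorem and Gronwall's inequality, each terminal value $(\nu_T,y_T)$ determines exactly one solution on $[0,T]$, and the solution is a Lipschitz function of that value in the supremum norm.

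The difference $(\Delta\nu,\Delta y)$ of two solutions satisfies
\begin{equation}\label{diff}
\frac{d}{dt}\Delta\nu=a\,\Delta\nu-\gamma\,\Delta y,\qquad \frac{d}{dt}\Delta y=-A\,\Delta y-k\,\Delta\nu .
\end{equation}
Here $a,\gamma,k$ are the averages of $A+f'$, $g'$ and $Q(1+l')$ over the segment joining the two solutions. They are bounded, and
\begin{equation}\label{signs}
|a|\le2K,\qquad \gamma\ge\delta^2/K,\qquad k\ge0 .
\end{equation}

\begin{lemma}\label{shoot}
Let $s\in[0,T)$ and $v\in\R$. For each $L\in(0,\infty]$, the system \eqref{mean} has exactly one solution on $[s,T]$ with
\[
\nu_s=v,\qquad \nu_T=y_T/L .
\]
As $L\to\infty$, it converges uniformly on $[s,T]$ to the solution for $L=\infty$.
\end{lemma}

\begin{proof}
For $c\in\R$, solve \eqref{mean} backward from $(\nu_T,y_T)=(c/L,c)$ and put $S_L(c):=\nu_s$. We have to solve $S_L(c)=v$. Take $c_1>c_2$, and let $(\Delta\nu,\Delta y)$ be the difference of the corresponding solutions. Variation of constants in \eqref{diff} gives
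\begin{align*}
\Delta\nu_t&=e^{-\int_t^Ta}\,\frac{c_1-c_2}{L}+\int_t^Te^{-\int_t^ra}\,\gamma_r\,\Delta y_r\,dr,\\
\Delta y_t&=e^{\int_t^TA}\,(c_1-c_2)+\int_t^Te^{\int_t^rA}\,k_r\,\Delta\nu_r\,dr .
\end{align*}
We have $\Delta y_T>0$. Suppose that $\Delta y$ has a zero, and let $t_0$ be the largest one. The first formula gives $\Delta\nu\ge0$ on $[t_0,T]$, and the second then gives $\Delta y_{t_0}>0$, a contradiction. So $\Delta y>0$ and $\Delta\nu\ge0$ on $[s,T]$. The second formula now yields $\Delta y\ge e^{-KT}(c_1-c_2)$, and inserting this into the first we obtain
\begin{equation}\label{key}
S_L(c_1)-S_L(c_2)\ge\kappa\,(c_1-c_2),\qquad \kappa:=\frac{\delta^2}{K}\,e^{-3KT}(T-s)>0 .
\end{equation}
Hence the continuous function $S_L$ is a bijection of $\R$, and $S_L(c)=v$ has exactly one root $c_L$.

Since $S_L(c_L)=v=S_\infty(c_\infty)$, inequality \eqref{key} and the Lipschitz dependence on the terminal value give
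\[
\kappa\,|c_L-c_\infty|\le|S_L(c_L)-S_L(c_\infty)|=|S_\infty(c_\infty)-S_L(c_\infty)|\le C|c_\infty|/L,
\]
with $C$ independent of $L$. Thus $(c_L/L,c_L)\to(0,c_\infty)$, and the solutions converge uniformly.
\end{proof}

Denote by $U^L(s,v)$ the value $y_s$ of the solution in Lemma \ref{shoot}. The lemma also covers the case $f=b=l=h=0$, which is the linear system
\begin{equation}\label{linear}
\dot p_t=A_tp_t-\beta_tq_t,\qquad \dot q_t=-A_tq_t-Q_tp_t .
\end{equation}
Denote by $P^L_s$ the value $q_s$ of its solution with $p_s=1$ and $p_T=q_T/L$.

\subsection{The FBSDE and its decoupling field}\label{field}

\begin{lemma}\label{explicit}
Let $L\in(0,\infty]$, $s\in[0,T)$ and $\eta\in L^2_{\F_0}$. Let $(\nu,y)$ and $(p,q)$ be the solutions of \eqref{mean} and \eqref{linear} given by Lemma \ref{shoot}, with $\nu_s=\E\eta$ and $p_s=1$. Then the unique solution of \eqref{fbsde} is
\begin{equation}\label{solution}
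X_t=\nu_t+(\eta-\E\eta)\,p_t,\qquad Y_t=y_t+(\eta-\E\eta)\,q_t,\qquad Z=Z^0=0,
\end{equation}
and the unique decoupling field is
\begin{equation}\label{u}
u^L(t,x,v)=U^L(t,v)+P_t^L\,(x-v).
\end{equation}
\end{lemma}

\begin{proof}
\textbf{Step 1: Existence.} As $\eta$ is independent of $W^0$, the processes \eqref{solution} have $\bar X=\nu$ and $\bar Y=y$. Adding $\eta-\E\eta$ times \eqref{linear} to \eqref{mean} gives the two equations of \eqref{fbsde}. The boundary conditions add in the same way.

\textbf{Step 2: Uniqueness.} Condition any solution of \eqref{fbsde} on $\F_T^{W^0}$. Then $(\bar X,\bar Y)$ satisfies \eqref{mean}, with a square integrable $\mathbb F^0$-martingale added to the second component. Given two solutions, the difference $(\Delta\nu,\Delta y)$ of their conditional means therefore satisfies \eqref{diff} with such a martingale $M$ added to $\Delta y$. The coefficients are now bounded adapted processes obeying \eqref{signs}, and $\Delta\nu_s=0$, $\Delta\nu_T=\Delta y_T/L$. With $w_t:=\exp\int_s^t(A_r-a_r)\,dr$, the product rule gives
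\[
d(w\,\Delta\nu\,\Delta y)=-w\big(\gamma|\Delta y|^2+k|\Delta\nu|^2\big)dt+w\,\Delta\nu\,dM .
\]
The last term defines a martingale, because $w\Delta\nu\in S^2_{\mathbb F}$ and $M$ is square integrable. Therefore
\[
0\le\frac1L\,\E\big[w_T|\Delta y_T|^2\big]=-\E\int_s^Tw_t\big(\gamma_t|\Delta y_t|^2+k_t|\Delta\nu_t|^2\big)dt .
\]
By \eqref{signs}, $\Delta y=0$. The first equation of \eqref{diff} and $\Delta\nu_s=0$ then give $\Delta\nu=0$.

Since the conditional means agree, the difference $(\Delta X,\Delta Y)$ of the solutions themselves satisfies the same system, with $(a,\gamma,k)=(A,\beta,Q)$ and with $M$ the difference of the stochastic integrals. The same computation gives $\Delta X=\Delta Y=0$. Then $M=0$, so the components $Z,Z^0$ agree as well.

\textbf{Step 3: The decoupling field.} Fix $t\in[s,T)$. The uniqueness in Lemma \ref{shoot}, applied on $[t,T]$, gives $y_t=U^L(t,\nu_t)$ and, by linearity, $q_t=P_t^Lp_t$. So \eqref{u} is a decoupling field. There is no other: if $\eta$ equals $x$ and $2v-x$ on two complementary events of probability $\frac12$, the identity $Y_s=u^L(s,\eta,v)$ determines $u^L(s,x,v)$.
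\end{proof}

\subsection{Verification}\label{verif}

\begin{proof}[Proof of Theorem \ref{main}]
Lemma \ref{explicit} gives $X^L$ and $u^L$. By Lemma \ref{shoot}, the functions $\nu,p$ in \eqref{solution} converge uniformly as $L\to\infty$, and $U^L,P^L$ in \eqref{u} converge pointwise, to their counterparts for $L=\infty$. So the limits $X^\infty$ and $u^\infty$ exist in the stated senses, and they are given by \eqref{solution} and \eqref{u} with $L=\infty$.

From now on let $X,Y,\nu,y$ be as in Lemma \ref{explicit} with $L=\infty$ and $(s,\eta)=(0,\xi)$. Thus $X=X^\infty$, $\bar X=\nu$ and $X_T=0$. Put $\mu_t:=m(t,y_t)$. Since $u^\infty(t,X_t,\nu_t)=Y_t$ and $u^\infty(t,\nu_t,\nu_t)=y_t$, definition \eqref{control} reads
\begin{equation}\label{foc}
\alpha_t^\infty=-B_tR_t^{-1}Y_t-h(t,\mu_t),\qquad t<T .
\end{equation}
The functions $\nu,y,p,q,\mu$ are bounded on $[0,T]$, so $|X_t|+|\alpha_t^\infty|\le C(1+|\xi|)$. Hence $\alpha^\infty\in L^2_{\mathbb F}$ and $\J(\alpha^\infty|\mu,\nu)<\infty$. By \eqref{foc}, the forward equation of \eqref{fbsde} is the state equation \eqref{state} for $\alpha^\infty$. So $X^{\alpha^\infty}=X$ and $\alpha^\infty\in\mathcal A^0(0,T)$. The definition of $\rho$ gives $\mu_t+h(t,\mu_t)=-B_tR_t^{-1}y_t$, so conditioning \eqref{foc} yields $\bar\alpha_t^\infty=\mu_t$ for $t<T$. Both consistency conditions therefore hold.

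Finally, keep $(\mu,\nu)$ fixed and let $\alpha\in\mathcal A^0(0,T)$. Set $\hat\alpha:=\alpha-\alpha^\infty$ and $D:=X^\alpha-X\in S^2_{\mathbb F}$. Then $\dot D=AD+B\hat\alpha$ and $D_0=D_T=0$. The paths of $Y$ are absolutely continuous on $[0,T]$, and by \eqref{fbsde} and \eqref{foc},
\[
-\frac{d}{dt}(Y_tD_t)=Q_t\big(X_t+l(t,\nu_t)\big)D_t+R_t\big(\alpha_t^\infty+h(t,\mu_t)\big)\hat\alpha_t .
\]
The left-hand side integrates to zero over $[0,T]$. The right-hand side is the cross term obtained by expanding the squares in \eqref{cost} around $(X,\alpha^\infty)$. Consequently
\[
\J(\alpha|\mu,\nu)-\J(\alpha^\infty|\mu,\nu)=\frac12\,\E\int_0^T\big(Q_tD_t^2+R_t\hat\alpha_t^2\big)dt\ \ge\ 0 .\qedhere
\]
\end{proof}

The remaining remarks are not part of the proof.

\begin{remark}
We did not use the conditions $A\le0$ and $f'\le0$, nor the sign or the boundedness of $\xi$. Theorem \ref{main} holds without them for every $\xi\in L^2_{\F_0}$. The case $L=\infty$ of Lemma \ref{explicit} also gives the unique square integrable solution of the FBSDE with a free backward component studied in \cite[Section 3.3]{HL}.
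\end{remark}

\begin{remark}
In \cite{HL} the decoupling field is written as $P^L_tx+\Phi^L(t,v)$. This is \eqref{u} with $\Phi^L(t,v)=U^L(t,v)-P_t^Lv$. Indeed, $P^L=q/p$ solves the Riccati equation \cite[(3.2)]{HL}, and the substitution $\varphi=y-P^L\nu$ turns \eqref{mean} into the equations \cite[(3.3)]{HL}, with $\varphi_T=0$. The terminal condition is printed there as $\varphi_T=L\nu_T$. Taking it literally would replace $U^L$ by $U^{2L}$ and leave $u^\infty$ unchanged.
\end{remark}

\begin{remark}\label{example}
Take $A=0$, $f=0$, $B=Q=R=1$, $b(t,z)=h(t,z)=z$ and $l(t,z)=3z$, and let $\xi$ equal $0$ or $2$ with probability $\frac12$ each. Assumption (H) holds, $\rho(t,z)=z/2$ and $\dot X^\infty=-Y^\infty$. Formula \eqref{solution} becomes
\[
X_t^\infty=p_t\Big(\frac{\cosh(T-t)}{\cosh T}+\xi-1\Big),\qquad p_t=\frac{\sinh(T-t)}{\sinh T}.
\]

(a) The conditional mean in \eqref{control} is necessary. Along $X^\infty$, the formula printed in \cite{HL} gives the control $-Y^\infty/2$. Its state has drift $-(Y^\infty+\bar Y^\infty)/2$ and ends at $(\xi-1)/2\ne0$. If the printed formula is used as a feedback instead, the resulting state satisfies $X_t-\bar X_t=(\xi-1)\sqrt{p_t}$. The derivative of this process is $\alpha-\bar\alpha$, and it is not square integrable.

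(b) On $\{\xi=0\}$ we have $X_t^\infty<0$ for $0<t<T$, and hence $X_t^L<0$ for large $L$. The nonnegativity of the optimal state asserted in \cite[Lemma 3.2 and Remark 3.3]{HL} can therefore fail when $\xi$ is random. Our proof does not rely on it, since $u^\infty$ is constructed on all of $[0,T)\times\R^2$.
\end{remark}

\end{document}
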